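# False Edges Along the Solution Path of the PC Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many false edges the PC algorithm retains on discrete data as its significance level $\alpha$ varies. The standard bound for $p$ variables is $\alpha p(p-1)/2$. For networks with bounded in-degree and full conditional probabilities bounded away from zero, we show that a run that keeps the true edges has only $O(p\log\log p)$ false ones. The bound holds simultaneously at all levels up to any $\alpha_0<1/2$, requires polylogarithmically many samples, and has the optimal order. For edges at irrelevant variables we find the limiting solution path. It is a sawtooth with infinitely many teeth, and lowering $\alpha$ can raise the number of false edges from zero to nearly $p$. The thresholding algorithm PATH of Huang and Zhou follows a single tooth. Finally, for variables with at least three states, PC at a fixed level recovers the skeleton of a network padded with irrelevant variables with probability tending to one along some sequences of dimensions, and to zero along others.

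**Keywords:** Bayesian networks, structure learning, PC algorithm, multiple testing, solution path

## 1 Introduction

Constraint-based methods learn the structure of a Bayesian network by deleting each edge whose endpoints appear conditionally independent. The best known is the PC algorithm (Spirtes and Glymour 1991), whose output depends on the level $\alpha$ of its tests. Its consistency theory lets $\alpha$ tend to zero (Kalisch and Bühlmann 2007), while applications typically use a conventional value.

Huang and Zhou (2021) proposed to avoid this choice through $p$-value adjacency thresholding (PATH). They run PC, or their partitioned variant pPC, once at a generous level, and obtain sparser estimates by thresholding the largest $p$-value recorded for each pair. These estimates stand in for further runs at smaller levels. This raises a question that, to our knowledge, has not been studied: *what does the true solution path of PC look like, and does PATH trace it?* Their experiments suggest that the usual accounting misses something. They bound the expected excess length of the path by about $\alpha p(p-1)/2$, which is roughly $50{,}000$ for $p=1000$ and $\alpha=0.1$. Yet they find that such large levels often work best on discrete data, even without thresholding.

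Earlier error bounds charge each false edge to one test with a correct separating set. This idea underlies the false discovery rate procedures of Tsamardinos and Brown (2008), Li and Wang (2009) and Strobl et al. (2019), and the recent methods of Jahn et al. (2026) and Bortolato and Roma (2026). For uncorrected PC at a fixed level it gives a bound of order $p^2$. Closest to our work, Aliferis et al. (2010) observed that local learning algorithms admit few irrelevant variables, and attributed this to the many tests that a false edge must survive. These tests are dependent and adaptively chosen, and we know of no sharp analysis of their combined effect.

We give such an analysis for the $G^2$ test:

1. We replace the quadratic bound by $O(p\log\log p)$ for PC, pPC and PATH, and show that PC attains this order (Theorems 1 and 2).
2. We determine the limiting solution paths of PC and PATH at irrelevant variables. They differ by powers of $p$, and that of PC is not monotone (Theorems 3 and 4).
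3. We show that exact skeleton recovery at a fixed level switches on and off as the dimension grows (Theorem 5).

Section 2 reviews the algorithms and states our assumptions. Section 3 treats general networks, Section 4 describes the solution paths, and Section 5 evaluates the formulas. Proofs are in Appendix A.

## 2 Background

Let $P$ be a distribution of discrete variables $X_1,\dots,X_p$ that factorizes according to a directed acyclic graph (DAG) $\mathcal G^*$ on $V=\{1,\dots,p\}$. The variable $X_i$ has $r_i\ge2$ states and parents $\mathrm{pa}(i)$. The data are $n$ independent draws from $P$, with empirical distribution $\hat P$. An estimated edge is *false* if its endpoints are nonadjacent in $\mathcal G^*$.

Limits are taken as $p\to\infty$, possibly along a subsequence, with $n$, $P$ and $\mathcal G^*$ depending on $p$. We write w.h.p. for "with probability tending to one."

### 2.1 The $G^2$ Test

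For $K\subseteq V\setminus\{i,j\}$, let $G^2_{ij|K}=2n\hat I(X_i;X_j\mid X_K)$, where $\hat I$ is the empirical conditional mutual information. Write $G^2_{ij}$ when $K=\emptyset$. The $p$-value is computed from the $\chi^2$ distribution with
$$(r_i-1)(r_j-1)\prod_{k\in K}r_k$$
degrees of freedom. The test *rejects* if its $p$-value is at most $\alpha$. Its *order* is $|K|$.

### 2.2 The PC and PATH Algorithms

We use the order-independent version of PC (Colombo and Maathuis 2014), with maximum order $m\le\infty$. Start from the complete graph $\mathcal G_{-1}$. For $l=0,\dots,m$, obtain $\mathcal G_l$ from $\mathcal G_{l-1}$ by deleting each edge $ij$ whose test fails to reject for some set $K$ of $l$ other neighbors of $i$, or of $j$, in $\mathcal G_{l-1}$. The last graph is the estimated skeleton.

Let $\Phi_{ij}$ be the largest $p$-value computed for $ij$ in a run at level $\alpha$. For $\alpha'\le\alpha$, the PATH skeleton has edge set
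$$\hat E(\alpha,\alpha')=\{ij:\Phi_{ij}\le\alpha'\}.$$
The output of PC is $\hat E(\alpha,\alpha)$. Thus PATH substitutes $\hat E(\alpha,\alpha')$ for $\hat E(\alpha',\alpha')$.

### 2.3 Assumptions

**Assumption 1.** There are constants $d$ and $\delta\in(0,1/2]$ such that every node has at most $d$ parents, and
$$P(X_i=x_i\mid X_{V\setminus\{i\}}=x_{V\setminus\{i\}})\ge\delta\quad\text{for all }i\text{ and }x.$$
The sample size satisfies $n\ge(\log p)^{C}$, where $C=500\,\delta^{-1}\log(1/\delta)$.

The conditions on $P$ hold for any network of bounded degree whose conditional probability tables are bounded away from zero. We have not optimized $C$. The exact results require the following as well.

**Assumption 2.** All variables have the same fixed number $r$ of states. The set $V_0$ of isolated nodes of $\mathcal G^*$, which we call *irrelevant*, has size at least $p/2$.

Under Assumption 2, a test of order $l$ has $f_l=(r-1)^2r^l$ degrees of freedom. We denote its critical value by $c_l(\alpha)$, which increases with $l$, and put
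$$\pi(t)=\Pr(\chi^2_{f_0}\ge t).$$

## 3 False Edges in General Networks

Our upper bound depends only on a property of the output.

**Definition 1.** An undirected graph is *$(\alpha,m)$-exhaustive* if the test of $X_i\perp X_j\mid X_K$ rejects at level $\alpha$ whenever $j$ is a neighbor of $i$ and $K$ is a set of at most $m$ other neighbors of $i$.

The skeleton returned by PC is exhaustive because neighborhoods only shrink. So is that of pPC, whose last phase performs every such test not performed earlier. PATH skeletons inherit the property as subgraphs.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $\alpha_0<1/2$ and let $w=\lceil12\delta^{-1}\log\log p\rceil$. W.h.p., the following hold simultaneously for all $\alpha\le\alpha_0$ and $m\ge w+d$.*

*(a) In every $(\alpha,m)$-exhaustive graph, a node adjacent to all its parents has at most $2w$ neighbors that are neither its parents nor its descendants. In particular, such a graph has at most $2wp$ false edges if it contains the true skeleton.*

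*(b) The output of PC contains the true skeleton if $m=w+d$, $\alpha\ge p^{-3}$, and $I(X_i;X_j\mid X_K)\ge n^{-1/3}$ for all true edges $ij$ and all $|K|\le m$.*

Part (a) does not assume faithfulness. The idea is that $2w$ superfluous neighbors supply $2^w$ valid separating sets for any further one. Most pairs of the corresponding statistics are nearly uncorrelated. They are so unlikely to be significant all at once that we can take a union bound over every possible neighborhood, which disposes of the adaptivity of the algorithm.

The factor $\log\log p$ cannot be removed.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\mathcal G^*$ is empty, and $m=\infty$. There are a constant $c_*>0$ and levels $\alpha=p^{-1+o(1)}$ at which PC returns at least $c_*p\log\log p$ false edges w.h.p.*

**Remark 1.** Theorem 1 has no counterpart for Fisher's $z$-test. For independent Gaussian variables and fixed $p$, each sample partial correlation differs from the marginal one by $o_P(n^{-1/2})$. The number of false edges therefore converges to a $\mathrm{Binomial}\big(\binom p2,\alpha\big)$ variable as $n\to\infty$, and the quadratic bound is attained.

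## 4 The Solution Paths of PC and PATH

For independent variables, $G^2_{ij|K}$ is approximately $G^2_{ij}$ plus nonnegative interaction terms involving $K$. A node with many neighbors can find a set $K$ that makes all these terms small. Stage $l$ of PC then effectively compares the *marginal* statistic with the *conditional* critical value $c_l(\alpha)$. This continues until the algorithm reaches order $m$ or runs out of neighbors.

### 4.1 Bounded Order

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and fix $\alpha\in(0,1)$ and a finite $m$. The proportion of pairs in $V_0$ that PC connects converges in probability to $\pi(c_m(\alpha))$.*

The effective level thus decreases doubly exponentially in $m$. It stays positive, so the maximum order in Theorem 1 must grow with $p$.

### 4.2 Unrestricted Order

When $m=\infty$, irrelevant nodes run out of neighbors once $c_l(\alpha)$ passes $2\log p$. The degrees of freedom grow geometrically, so the last critical value overshoots this point. The size of the overshoot determines the number of false edges.

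Define the *phase* $\omega_p$ as the unique number of the form $f_l/(2\log p)$ in $(1,r]$. It sweeps this interval infinitely often, and every point of the interval is a subsequential limit. For $u\ge s\ge0$, let
$$J(u,s)=u-s-s\log(u/s),\qquad J(u,0)=u.$$
For $a\ge0$, let $\psi(a,s)$ be the unique $u\ge s$ with $J(u,s)=a$. The function $\psi$ is strictly increasing in each argument.

Given $\omega\in(1,r)$, the numbers $a_h=J(1,\omega r^{-h})$, $h\ge1$, are positive and increase to $1$. Put
$$s(a)=\begin{cases}\omega,&0\le a<a_1,\\ \omega r^{-h},&a_h<a<a_{h+1},\\ 0,&a>1.\end{cases}$$
Call $a$ *regular* if $s(a)$ is defined.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $m=\infty$, and $\omega_p\to\omega\in(1,r)$. Let $\alpha'\le\alpha\le1/2$ satisfy $\alpha=p^{-a+o(1)}$ and $\alpha'=p^{-a'+o(1)}$, with $a$ regular. Let $F$ count the edges of $\hat E(\alpha,\alpha')$ that meet $V_0$, and set*
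$$u=\psi\big(a',s(a)\big).$$
*If $u<2$, then $\log F/\log p\to2-u$ in probability. If $u>2$, then $F=0$ w.h.p.*

Three consequences answer the question of Section 1.

First, every fixed $\alpha\le1/2$ gives $u=\omega$. The exponent of the number of false edges depends on the phase and not on the level.

Second, the exponent $2-\psi(a,s(a))$ for PC is a sawtooth. It decreases between consecutive $a_h$ and jumps back to $1$ at each of them. At a jump, the stricter level leaves too few neighbors for the stage that previously removed most of the remaining false edges.

Third, PATH keeps the value $s(a)$ of its initial run. Its exponent agrees with that of PC up to the next jump and is strictly smaller at every regular $a'$ beyond it. Starting from any fixed $\alpha\le1/2$, the threshold $\alpha'=p^{-(1-\log2)}$ already gives $F=0$ w.h.p., since
$$\psi(1-\log2,\omega)>\psi(1-\log2,1)=2.$$
In contrast, rerunning PC on binary data leaves polynomially many false edges at every regular $a<2$. This is immediate for $a>1$. For $a<1$ it follows from $\psi(a,s)\le\psi(2a,s)=2\psi(a,s/2)<2$, with $s=s(a)$.

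**Remark 2.** The correction is computationally costly. For every regular $a<1$, including fixed levels, the run in Theorem 4 performs $p^{\Omega(\log\log p)}$ tests w.h.p., even if $\mathcal G^*$ is empty. We prove this in Appendix A.5.

### 4.3 Recovery at a Fixed Level

Irrelevant variables also enable PC to remove false edges among the relevant ones.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $m=\infty$, and $\omega_p\to\omega\in(1,r)$. Suppose that the network on $V_1=V\setminus V_0$ does not depend on $p$ and is faithful to its DAG. Fix $\alpha\in(0,1/2]$. Then w.h.p. PC correctly decides every adjacency that involves $V_1$, and*
$$\Pr(\text{PC returns the skeleton of }\mathcal G^*)\to\begin{cases}1,&\omega>2,\\0,&\omega<2.\end{cases}$$

Both cases occur whenever $r\ge3$.

## 5 Numerical Results

The values below are evaluations of the limiting formulas, not simulations. Table 1 gives the effective level of Theorem 3 for binary variables. The choice $\alpha=0.1$, $m=3$ is one used by Huang and Zhou (2021).

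| $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $c_m(0.1)$ | 2.71 | 4.61 | 7.78 | 13.36 | 23.54 |
| $\pi(c_m(0.1))$ | 0.1 | 0.032 | 0.0053 | $2.6\times10^{-4}$ | $1.2\times10^{-6}$ |

*Table 1: Effective level for $r=2$ and $\alpha=0.1$.*

Table 2 shows the first teeth of the PC path for $r=3$ and $\omega=2.5$. At level $0.05$ there are no false edges at irrelevant variables w.h.p. At the eventually smaller level $p^{-0.02}$ there are about $p^{0.97}$.

| Range of $a$ | $u$ at left end | $u$ at right end | $F$ across the range |
|---|---|---|---|
| 0 to 0.015 | 2.50 | 2.78 | none |
| 0.015 to 0.366 | 1 | 1.88 | from $p$ to $p^{0.12}$ |
| 0.366 to 0.687 | 1 | 1.42 | from $p$ to $p^{0.58}$ |
| 0.687 to 0.862 | 1 | 1.19 | from $p$ to $p^{0.81}$ |

*Table 2: The path of PC at $\alpha=p^{-a}$, up to factors $p^{o(1)}$.*

## 6 Discussion

On discrete data, PC applies its own correction for multiple testing through the growing degrees of freedom of its tests. The correction is fed by false neighbors, so a stricter level can weaken it. This supports the design of PATH, which retains the correction from a generous run and thresholds afterwards. Our comparison of the two paths concerns false positives only, and a stricter effective level will also cost power against weak edges.

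Several limitations remain. The relevant orders grow like $\log\log p$, so convergence may be slow, and our constants do not give useful bounds at $p=1000$. Theorem 1 does not control a node that has lost a parent. Theorem 4 excludes the jumps and concerns edges at irrelevant variables. It would be interesting to find the exact path inside a large connected network, where we expect it to depend on the conditional probabilities.

## References

Aliferis, C. F., Statnikov, A., Tsamardinos, I., Mani, S. and Koutsoukos, X. D. (2010). Local causal and Markov blanket induction for causal discovery and feature selection for classification. Part II: Analysis and extensions. *JMLR* 11, 235–284.

Bortolato, E. and Roma, E. (2026). Copula e-values for conditional independence, with error control on the causal skeleton. arXiv:2612.10837.

Colombo, D. and Maathuis, M. H. (2014). Order-independent constraint-based causal structure learning. *JMLR* 15.

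Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Huang, J. and Zhou, Q. (2021). Partitioned hybrid learning of Bayesian network structures. arXiv:2103.12188.

Jahn, E., Chandrasekaran, V., Eberhardt, F. and Schulman, L. (2026). Causal discovery with false positive error control. arXiv:2611.25376.

Janson, S., Łuczak, T. and Ruciński, A. (2000). *Random Graphs*. Wiley.

Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR* 8, 613–636.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

Lancaster, H. O. (1951). Complex contingency tables treated by the partition of $\chi^2$. *JRSS B* 13, 242–249.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

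Li, J. and Wang, Z. J. (2009). Controlling the false discovery rate of the association/causality structure learned with the PC algorithm. *JMLR* 10, 475–514.

Spirtes, P. and Glymour, C. (1991). An algorithm for fast recovery of sparse causal graphs. *Social Science Computer Review* 9, 62–72.

Strobl, E. V., Spirtes, P. L. and Visweswaran, S. (2019). Estimating and controlling the false discovery rate of the PC algorithm using edge-specific p-values. *ACM Trans. Intell. Syst. Technol.* 10.

Tsamardinos, I. and Brown, L. E. (2008). Bounding the false discovery rate in local Bayesian network learning. *AAAI*.

## A Proofs

Throughout, $p$ is sufficiently large. We use two published results.

**Strong approximation** (Komlós et al. 1975). There are universal $A_1,A_2,A_3>0$ such that the empirical distribution function $F_N$ of $N$ independent uniform variables can be coupled with a Brownian bridge $B$ so that, for all $y>0$,
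$$\Pr\Big(\sup_t\big|N(F_N(t)-t)-\sqrt N B(t)\big|>A_1\log N+y\Big)\le A_2e^{-A_3y}.\tag{A.1}$$

**Quadratic forms** (Laurent and Massart 2000, Lemma 1). For a standard Gaussian vector $g$, a positive semidefinite $Q\ne0$, and $y>0$,
$$\Pr\big(\langle g,Qg\rangle-\operatorname{tr}Q\ge2\|Q\|_F\sqrt y+2\|Q\|_{\rm op}\,y\big)\le e^{-y}.\tag{A.2}$$

We also need the estimate
$$\log\Pr(\chi_f^2\ge t)=-\tfrac12J(t,f)+O(\log t),\qquad t\ge\max(f,2),\tag{A.3}$$
which is uniform in $f$. The upper bound is Chernoff's. For the lower bound, integrate the density over $[t,t+1]$ and use $\Gamma(z)=O((z/e)^z)$ for $z\ge1/2$. In particular, $\log\pi(t)=-t/2+O(\log t)$. The hazard rate of $\chi^2_{f_0}$ tends to $1/2$, so $\log\pi$ is uniformly continuous on $\mathbb R$ and Lipschitz on $[1/2,\infty)$.

### A.1 Gaussian Approximation

Set
$$\kappa=n^{-1/3},\qquad\zeta=n^{-1/4},\qquad\eta=e^{-(\log p)^3}.$$
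Call $U\subseteq V$ *small* if $|U|\le25\delta^{-1}\log\log p$. By the chain rule and Assumption 1, each state of a small set has probability at least $\delta^{|U|}\ge n^{-1/20}$. Hence there are at most $n^{1/20}$ states. Note also that $n\ge(\log p)^{60}$.

We work in $L^2(P_U)$. Let $\mathsf E_A$ denote conditional expectation given $X_A$, and let $\nu=\sqrt n(\hat P_U/P_U-1)$. Then $\mathsf E_A\nu=\sqrt n(\hat P_A/P_A-1)$ and $\mathsf E_\emptyset\nu=0$. In subscripts we write $ijK$ for $\{i,j\}\cup K$.

If $X_i\perp X_j\mid X_K$, then $\mathsf E_{iK}\mathsf E_{jK}=\mathsf E_{jK}\mathsf E_{iK}=\mathsf E_K$. Therefore
$$\Pi_{ij|K}=\mathsf E_{ijK}-\mathsf E_{iK}-\mathsf E_{jK}+\mathsf E_K$$
is the orthogonal projection onto the functions of $X_{ijK}$ that have mean zero given $X_{iK}$ and given $X_{jK}$. Its rank equals the degrees of freedom of the test.

**Lemma 1.** *Let $U$ be small. Let $T\subset U$ have at most two elements, with $X_T$ independent of $X_{U\setminus T}$. Condition on any data for $X_T$ satisfying $|\hat P_T/P_T-1|\le n^{-2/5}$. Then $\nu$ can be coupled with a standard Gaussian vector $g$ in $L^2(P_U)$ so that, with probability at least $1-\eta/2$,*
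$$\|(\mathrm{Id}-\mathsf E_T)(\nu-g)\|\le\kappa.$$

*Proof.* For each state $z$ of $X_T$, the $n_z\ge\delta^2n/2$ observations with $X_T=z$ form an independent sample from $P_{U\setminus T}$. Let $\hat P_z$ be its empirical law, and put $\nu_z=\sqrt{n_z}(\hat P_z/P_{U\setminus T}-1)$.

Represent the states of $X_{U\setminus T}$ by subintervals of $[0,1]$. The increments of a Brownian bridge over these intervals, divided by their lengths, can be written as $g_z-\mathsf E_\emptyset g_z$ with $g_z$ standard Gaussian in $L^2(P_{U\setminus T})$. Apply (A.1) with $y=n^{1/10}$, independently for each $z$, and apply (A.2) to $\|g_z\|^2$. Except with probability $e^{-\Omega(n^{1/10})}\le\eta/2$, all $z$ satisfy
$$\|\nu_z-(g_z-\mathsf E_\emptyset g_z)\|_\infty=O(n^{-7/20}),\qquad\|g_z\|\le n^{1/20}.$$
The vector $g(z,\cdot)=g_z/\sqrt{P_T(z)}$ is standard Gaussian in $L^2(P_U)$, while
$$(\mathrm{Id}-\mathsf E_T)\nu(z,\cdot)=\big(\hat P_T(z)/P_T(z)\big)^{1/2}\,\nu_z/\sqrt{P_T(z)}.$$
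The first factor is $1+O(n^{-2/5})$, so the total error is $O(n^{-7/20})\le\kappa$. ∎

**Lemma 2.** *Let $U$ be small and use the coupling of Lemma 1 with $T=\emptyset$. With probability at least $1-\eta$, the following hold for all $A$, $K$, $i$, $j$ within $U$.*

*(a) $|\hat P_A/P_A-1|\le n^{-2/5}$.*

*(b) If $X_i\perp X_j\mid X_K$, then $G^2_{ij|K}$ is within $\zeta$ of both $\|\Pi_{ij|K}\nu\|^2$ and $\|\Pi_{ij|K}g\|^2$.*

*(c) $G^2_{ij|K}\ge2nI(X_i;X_j\mid X_K)-n^{3/5}$.*

*Proof.* With the stated probability, the coupling succeeds and $\|g\|\le n^{1/20}$. Then $\|\nu\|\le2n^{1/20}$ and $\|\nu\|_\infty\le2n^{3/40}$, which gives (a).

Put $\Lambda_A=2n\sum\hat P_A\log(\hat P_A/P_A)$. Since $(1+t)\log(1+t)-t=t^2/2+O(|t|^3)$,
$$\Lambda_A=\|\mathsf E_A\nu\|^2+O\big(n^{-1/2}\|\nu\|_\infty\|\nu\|^2\big)=\|\mathsf E_A\nu\|^2+O(n^{-13/40}).$$
Let $h=\log\{P(x_i\mid x_j,x_K)/P(x_i\mid x_K)\}$, so that $|h|\le\log(1/\delta)$. We have the identity
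$$G^2_{ij|K}=\Lambda_{ijK}-\Lambda_{iK}-\Lambda_{jK}+\Lambda_K+2nI(X_i;X_j\mid X_K)+2\sqrt n\langle\nu,h\rangle.$$
The $\Lambda$ terms and the last term are $O(n^{11/20})$, which gives (c). Under conditional independence, $h$ and $I$ vanish, so $G^2_{ij|K}=\|\Pi_{ij|K}\nu\|^2+O(n^{-13/40})$. Replacing $\nu$ by $g$ costs at most $3\kappa n^{1/20}=o(\zeta)$. This proves (b). ∎

Let $\mathcal E$ be the event that the assertions of Lemma 2 not involving $g$ hold for all small sets. There are $p^{O(\log\log p)}$ such sets, so $\mathcal E$ holds w.h.p.

Suppose $X_i\perp X_j\mid X_T$, and $X_K$ is independent of $X_{ijT}$. Then the range of $\Pi_{ij|T}$ lies in that of $\Pi_{ij|T\cup K}$. On $\mathcal E$, provided the variables involved form a small set,
$$G^2_{ij|T\cup K}\ge G^2_{ij|T}-2\zeta.\tag{A.4}$$

### A.2 Proof of Theorem 1

Fix a node $i$, a node $j$, and $w$ disjoint pairs of further nodes. Require that $j$ and the paired nodes be neither parents nor descendants of $i$. For $\sigma\in\{1,2\}^w$, let $K_\sigma$ consist of $\mathrm{pa}(i)$ and the member of each pair selected by $\sigma$. The local Markov property gives $X_i\perp X_j\mid X_{K_\sigma}$. Write $\Pi_\sigma$ for the corresponding projection and $D_\sigma\ge2^w$ for its rank. At most $2w+d+2$ variables are involved, and they form a small set.

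Suppose $\sigma$ and $\sigma'$ differ in $t$ coordinates. Put $A=ijK_\sigma$ and $A'=ijK_{\sigma'}$. Since $\Pi_\sigma\preceq\mathsf E_A$ and $\Pi_{\sigma'}\preceq\mathsf E_{A'}$, a computation in the bases of normalized indicators gives
$$\operatorname{tr}(\Pi_\sigma\Pi_{\sigma'})\le\operatorname{tr}(\mathsf E_A\mathsf E_{A'})=\sum_{x,x'}P(X_A=x\mid X_{A'}=x')\,P(X_{A'}=x'\mid X_A=x).$$
By the chain rule and Assumption 1, each factor is at most $(1-\delta)^t$. Bound one factor in this way and sum the other. The sum is then at most $(1-\delta)^t$ times the smaller of the numbers of states of $X_A$ and $X_{A'}$. These numbers are at most $4D_\sigma$ and $4D_{\sigma'}$, so
$$\operatorname{tr}(\Pi_\sigma\Pi_{\sigma'})\le4(1-\delta)^t\sqrt{D_\sigma D_{\sigma'}}.$$
For $Q=2^{-w}\sum_\sigma\Pi_\sigma/\sqrt{D_\sigma}$, it follows that
$$\|Q\|_{\rm op}^2\le\|Q\|_F^2\le4(1-\delta/2)^w\le4(\log p)^{-6}.$$

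Now $\langle g,Qg\rangle-\operatorname{tr}Q$ is the average over $\sigma$ of $(\|\Pi_\sigma g\|^2-D_\sigma)/\sqrt{D_\sigma}$. Apply (A.2) with $y=(\log p)^2$, followed by Lemma 2(b). Except with probability $e^{-(\log p)^2}+\eta$, some $\sigma$ satisfies
$$G^2_{ij|K_\sigma}\le D_\sigma+8\sqrt{D_\sigma}/\log p+\zeta.$$
Since $D_\sigma\ge2^w\to\infty$, the central limit theorem shows that this test has $p$-value at least $1/2-o(1)>\alpha_0$. There are at most $p^{2w+2}=e^{o((\log p)^2)}$ choices of nodes, so w.h.p. this holds for all of them.

If $i$ were adjacent in an exhaustive graph to its parents and to $2w+1$ other nondescendants, every test of one such choice would reject. This proves the first assertion of (a). For the second, assign each false edge to its later endpoint in a topological order.

For (b), each test has at most $n^{1/20}$ degrees of freedom. By (A.2), its critical value is at most $2n^{1/20}+9\log p$. On $\mathcal E$, every test of a true edge has statistic at least $2n^{2/3}-n^{3/5}$, and hence rejects. ∎

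### A.3 Proof of Theorem 3

From now on, Assumption 2 holds. We first develop the tools shared by Theorems 2–5.

If the variables in $U$ are mutually independent, the operators
$$\Delta_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\mathsf E_{A'}$$
are mutually orthogonal projections of rank $(r-1)^{|A|}$, and
$$\Pi_{ij|K}=\sum_{A\subseteq K}\Delta_{ijA}.\tag{A.5}$$
This is the classical decomposition of Hoeffding (1948) and Lancaster (1951). The variables $\|\Delta_Ag\|^2$ are independent and $\chi^2$ distributed.

Consequently, for distinct pairs $e_1,\dots,e_q$ in a small set of mutually independent variables, Lemma 2 gives
$$\prod_h\pi(t_h+\zeta)-\eta\le\Pr\big(G^2_{e_h}\ge t_h\text{ for all }h\big)\le\prod_h\pi(t_h-\zeta)+\eta.\tag{A.6}$$
Let $N(t)$ count the pairs in $V_0$ with $G^2_{ij}\ge t$. By (A.6) with $q\le2$ and Chebyshev's inequality,
$$N(t)=(1+o_P(1))\binom{|V_0|}2\pi(t)\qquad\text{whenever }p^2\pi(t)\to\infty.\tag{A.7}$$
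Also, for $l\le\min(m,2\log\log p)$, (A.4) shows that on $\mathcal E$,
$$i,j\in V_0\ \text{ and }\ G^2_{ij}\ge c_l(\alpha)+2\zeta\quad\Longrightarrow\quad ij\in\mathcal G_l.\tag{A.8}$$

The next lemma supplies an approximate converse. Its proof adapts the second moment method for subgraph counts (Janson et al. 2000, Chapter 3).

**Lemma 3.** *Let $l$, $\xi$ and $\alpha$ depend on $p$, with $1\le l\le m$, $f_l=O(\log p)$ and $1/\log p\le\xi\le1$. Put $b=-\log\Pr(\chi_1^2\le\xi)$ and $\theta=c_{l-1}(\alpha)+1$. Suppose that*
$$p\,\pi(\theta)\ge(\log p)^4\exp(bf_l/l).\tag{A.9}$$
*Then w.h.p., for every $i\in V_0$ and $j\ne i$, there is a set $K\not\ni j$ of $l$ neighbors of $i$ in $\mathcal G_{l-1}$ with*
$$G^2_{ij|K}\le G^2_{ij}+\xi f_l+2\zeta.$$
*In particular, every edge of $\mathcal G_l$ meeting $V_0$ has $G^2_{ij}\ge c_l(\alpha)-\xi f_l-2\zeta$. Every such edge of $\hat E(\alpha,\alpha')$ satisfies the same inequality with $c_l(\alpha')$.*

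*Proof.* The hypotheses imply $l\le2\log\log p$ and $\theta=O(\log p)$. Fix $i$ and $j$, and condition on data for $(X_i,X_j)$ that satisfy Lemma 2(a). For an $l$-set $K\subseteq V_0\setminus\{i,j\}$, let $\mathcal A_K$ be the event
$$\|\Delta_{ik}\nu\|^2\ge\theta\quad(k\in K),\qquad\|\Delta_{ijA}\nu\|^2\le\xi(r-1)^{|A|+2}\quad(\emptyset\ne A\subseteq K).$$
It depends only on the data for $X_{ijK}$.

*Gaussian probabilities.* Let $q_t$ be the probability of the analogous event for a $t$-set, with $g$ in place of $\nu$, and let $q_0=1$. We have $\Pr(\chi^2_D\le\xi D)\ge e^{-bD}$, and $f_t/t$ is nondecreasing for $t\ge1$. Hence, for $1\le t\le l$,
$$q_t\ge\pi(\theta)^te^{-bf_t}\ge\rho^t,\qquad\text{where }\rho=\pi(\theta)e^{-bf_l/l}\ge(\log p)^4/p.$$
By independence, the Gaussian events for two $l$-sets with $t$ common elements occur together with probability $q_l^2/q_t$.

*Transfer to the data.* All projections defining $\mathcal A_K$ and $\mathcal A_{K'}$ lie below $\mathrm{Id}-\mathsf E_{ij}$. Apply Lemma 1 with $U=\{i,j\}\cup K\cup K'$ and $T=\{i,j\}$. Except with probability $\eta$, replacing $\nu$ by $g$ changes each norm by at most $\kappa$.

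Moving a norm threshold by $\kappa$ changes an upper-tail factor by a ratio $\exp(O(\kappa\sqrt\theta))$. It changes a lower-tail factor of rank $D$ by a ratio $\exp(O(D\kappa/\sqrt\xi))$, because $\Pr(\chi_D\le\lambda y)\le\lambda^D\Pr(\chi_D\le y)$ for $\lambda\ge1$. There are at most $2l$ upper-tail factors, and the lower-tail ranks sum to at most $2f_l$. The overall ratio is thus $1+o(1)$. Since $q_l\ge p^{-l}$, we also have $\eta=o(q_l^2)$. Therefore, uniformly in the conditioning and in the sets,
$$\Pr(\mathcal A_K)=(1+o(1))q_l,\qquad\Pr(\mathcal A_K\cap\mathcal A_{K'})=(1+o(1))\,q_l^2/q_{|K\cap K'|}.$$

*Existence.* Take $\lceil(\log p)^2\rceil$ disjoint pools of $M=\lfloor p/(3(\log p)^2)\rfloor$ nodes from $V_0\setminus\{i,j\}$. Let $Y$ count the $l$-sets in one pool for which $\mathcal A_K$ holds. Two independent uniform $l$-sets in a pool share $t$ elements with probability at most $(l^2/M)^t$. Since $M\rho\ge(\log p)^2/4$,
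$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le(1+o(1))\sum_{t=0}^l\Big(\frac{l^2}{M\rho}\Big)^t=1+o(1).$$
Each pool therefore succeeds with probability at least $1/2$. The pools are conditionally independent, so they all fail with probability at most $2^{-(\log p)^2}$. By a union bound, w.h.p. $\mathcal E$ holds and every $(i,j)$ has a successful $K$.

For this $K$, (A.8) makes every $k\in K$ adjacent to $i$ in $\mathcal G_{l-1}$. The bound on $G^2_{ij|K}$ follows from (A.5) and Lemma 2(b). An edge of $\mathcal G_l$ has been tested with $K$ and rejected at level $\alpha$. For an edge of $\hat E(\alpha,\alpha')$, this test has $p$-value at most $\alpha'$. This gives the last two assertions. ∎

*Proof of Theorem 3.* The case $m=0$ is (A.7). For fixed $m\ge1$ and fixed $\xi\in(0,1]$, condition (A.9) holds with $l=m$. By (A.8) and Lemma 3, the number of retained pairs in $V_0$ lies w.h.p. between $N(c_m(\alpha)+2\zeta)$ and $N(c_m(\alpha)-\xi f_m-2\zeta)$. Apply (A.7) and let $\xi\downarrow0$. ∎

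### A.4 Proof of Theorem 2

Let $L=\lfloor\frac12\log_r\log p\rfloor$ and $f=f_L\asymp\sqrt{\log p}$. Define $c$ by $p\,\pi(c-2)=L/6$, and set $\alpha=\Pr(\chi^2_f\ge c)$. By (A.3), $c=c_L(\alpha)\sim2\log p$ and $\alpha=p^{-1+o(1)}$.

We verify (A.9) for $l=L$ and $\xi=1/f$. Here $b=O(\log f)=O(L)$, so its right side is $e^{O(f)}$. For any fixed $R>0$,
$$J(c-Rf,f/r)-J(c,f)\ge f\{(1-1/r)\log(c/f)-O(1)\},$$
which is of larger order than $\log c$. By (A.3), $c_{L-1}(\alpha)\le c-Rf$. It follows that $p\,\pi(\theta)\ge e^{Rf/3}$, and (A.9) holds once $R$ is large enough. By Lemma 3, w.h.p. every edge of $\mathcal G_L$ has $G^2_{ij}\ge c-2$.

Call a pair *heavy* if $G^2_{ij}\ge c+1$. Call it *crowded* if one of its endpoints belongs to $L$ other pairs with statistic at least $c-2$. Since $\pi(c+1)/\pi(c-2)\to e^{-3/2}$, (A.7) gives $\Theta(pL)$ heavy pairs. By (A.6), a given pair is heavy and crowded with probability at most
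$$2\binom pL\big\{\pi(c+1-\zeta)\,\pi(c-2-\zeta)^L+\eta\big\}\le3\,(e/6+o(1))^L\,\pi(c+1)+2p^L\eta=o(\pi(c+1)).$$
By Markov's inequality, w.h.p. there are $\Theta(pL)$ heavy pairs that are not crowded. Each belongs to $\mathcal G_L$ by (A.8). Its endpoints have fewer than $L$ other neighbors there, so it is never tested again. ∎

### A.5 Proof of Theorem 4

Put $s=s(a)$ and $u_0=\psi(a,s)$. The definition of $s(a)$ gives $u\ge u_0>1$. Fix $0<\varepsilon<\min(1,u_0-1)$.

Suppose first that $a<1$. Choose $L\asymp\log\log p$ with $f_L/(2\log p)\to s$. By (A.3),
$$\frac{c_L(\alpha)}{2\log p}\to u_0,\qquad\frac{c_L(\alpha')}{2\log p}\to u,\qquad\frac{c_{L-1}(\alpha)}{2\log p}\to\psi(a,s/r).$$
When an exponent is zero, the lower bound uses that the level is at most $1/2$ and that the median of $\chi^2_f$ is asymptotic to $f$. By the definition of $s(a)$, we have $a<J(1,s/r)$, so $\gamma=1-\psi(a,s/r)$ is positive.

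Take $l=L$ and $\xi=\varepsilon/(2r)$ in Lemma 3. The left side of (A.9) is $p^{\gamma+o(1)}$. The right side is $p^{o(1)}$, because $f_L/L=o(\log p)$. Since $\xi f_L\le\varepsilon\log p$, w.h.p.:

(i) every edge of $\mathcal G_L$ meeting $V_0$ has $G^2_{ij}\ge t_0:=2(u_0-\varepsilon)\log p$;

(ii) every edge counted by $F$ has $G^2_{ij}\ge2(u-\varepsilon)\log p$.

If $a>1$, then $u_0=a$ and $u=a'$. Both statements then hold with $L=0$, by the marginal tests alone.

*Upper bound.* By (A.6), the expected number of pairs meeting $V_0$ that satisfy the inequality in (ii) is at most $p^{2-u+\varepsilon+o(1)}$. Thus $F\le p^{2-u+2\varepsilon}$ w.h.p. If $u>2$ and $\varepsilon$ is small, this means $F=0$.

*Lower bound.* Suppose $u+\varepsilon<2$, and put $t_1=2(u+\varepsilon)\log p$. Call a pair $ij$ in $V_0$ *heavy* if $G^2_{ij}\ge t_1$. Call it *crowded* if $\max(G^2_{ik},G^2_{jk})\ge t_0$ for some other $k\in V$. For each $k$, the variables $X_i,X_j,X_k$ are mutually independent. By (A.6), the pair is heavy and crowded with probability at most
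$$(2+o(1))\,p\,\pi(t_0)\pi(t_1)=o(\pi(t_1)).$$
By (A.7) and Markov's inequality, w.h.p. there are $p^{2-u-\varepsilon+o(1)}$ heavy pairs that are not crowded.

By (A.4), every test of order at most $L$ on such a pair has $p$-value at most $\alpha'$. By (i), the pair is an isolated edge of $\mathcal G_L$, so it is never tested again. It is therefore counted by $F$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

To prove Remark 2, note that for $a<1$, (A.7) and (A.8) give at least $p^{1+\gamma+o(1)}$ edges in $\mathcal G_{L-1}$. Some node thus has more than $p^{\gamma/2}+1$ neighbors in that graph. Each edge at this node has undergone at least $\binom{\lfloor p^{\gamma/2}\rfloor}{L-1}=p^{\Omega(\log\log p)}$ tests.

### A.6 Proof of Theorem 5

Take $L$ as in Appendix A.5, with $a=0$. We treat three kinds of pairs.

*Pairs between $V_0$ and $V_1$.* There are $O(p)$ of these, and $p\,\pi(t_0)\to0$. By (i) and (A.6), w.h.p. none belongs to $\mathcal G_L$. As $L\to\infty$ and $V_1$ is fixed, no pair in $V_1$ is then tested at an order above $L$.

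*True edges.* For these,
$$I(X_i;X_j\mid X_K)=I(X_i;X_j\mid X_{K\cap V_1}),$$
which faithfulness bounds below by a positive constant. By Lemma 2(c), all their tests of order at most $L$ reject on $\mathcal E$.

*Nonadjacent pairs in $V_1$.* Label the pair so that $j$ is not a descendant of $i$, and put $S=\mathrm{pa}(i)$. Then $X_i\perp X_j\mid X_S$. Fix $t\ge1$ and let $l=t+|S|$. For a $t$-set $K\subseteq V_0$, let $\mathcal B_K$ be the event
$$G^2_{ik|T}>c_l(\alpha)+1\quad(k\in K,\ T\subseteq V_1\setminus\{i\}),\qquad G^2_{ij|S\cup K}-G^2_{ij|S}<1.$$
On $\mathcal B_K\cap\mathcal E$, (A.4) shows that every $k\in K$ is adjacent to $i$ in $\mathcal G_{l-1}$. So is every node of $S$. The edge $ij$ is therefore deleted by stage $l$ unless $G^2_{ij|S}\ge c_l(\alpha)-1$.

Fix $M$ disjoint $t$-sets. By Lemma 2, the statistics defining their events converge jointly in distribution to the squared norms of the corresponding projections of $g$. This limit does not depend on the marginal laws of the irrelevant variables. Indeed, on each of their tensor factors, every $\mathsf E_A$ acts either as the identity or as the projection onto constants.

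The Gaussian version of $\mathcal B_K$ depends only on $(\mathsf E_{V_1\cup K}-\mathsf E_{V_1})g$. These projections are orthogonal for disjoint $K$, so the $M$ Gaussian events are independent. Each is open. Each is also nonempty, as we now check. Choose nonzero centered functions $\varphi_v$ of the individual variables $X_v$, and consider
$$g=\lambda\,\varphi_i\sum_{k\in K}\varphi_k.$$
Both $\Pi_{ij|S\cup K}g$ and $\Pi_{ij|S}g$ vanish. On the other hand, $\Pi_{ik|T}g=\lambda(\varphi_i-\mathsf E_T\varphi_i)\varphi_k$, which is nonzero because $P$ is positive. For large $\lambda$, all the required inequalities hold.

The Gaussian events thus have a common probability $q>0$ that does not depend on $M$. The portmanteau theorem gives
$$\limsup_{p\to\infty}\Pr(ij\text{ is retained})\le(1-q)^M+\Pr\big(\chi^2_{f_{|S|}}\ge c_l(\alpha)-1\big).$$
Letting $M\to\infty$ and then $t\to\infty$ shows that the limit is zero. There are finitely many such pairs, which proves the first assertion.

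The skeleton is therefore correct, up to an event of vanishing probability, exactly when $F=0$. Theorem 4 with $\alpha'=\alpha$ and $u=\psi(0,\omega)=\omega$ gives the second assertion. ∎
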